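\documentclass[onecolumn, 11pt, letterpaper]{article}

\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}\allowdisplaybreaks
\usepackage[margin = 1in]{geometry}
\usepackage{hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pen}{\operatorname{pen}}

\title{Separating Randomized from Deterministic Approximation for Submodular Maximization under Polynomially Many Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many algorithms for submodular maximization were randomized at first and were later matched by deterministic ones. The submodular multiple knapsack problem is one example [Sun, Zhang and Zhang, ESA23]. Buchbinder and Feldman [SODA16] asked whether randomness is ever necessary for a good approximation ratio. We show that in the value oracle model it can be. We construct explicit systems of polynomially many knapsack constraints on $n$ elements under which a randomized polynomial-time algorithm achieves ratio $1/22$ for \emph{every} normalized monotone submodular objective, while a deterministic algorithm needs $n^{\Omega(\log n)}$ queries to beat $1/24$. With other parameters, the randomized guarantee is an arbitrarily small constant $\alpha$ and the best deterministic ratio is $\Theta(\alpha^2)$. A second lower bound, in which the randomized guarantee is polynomially small, gives a gap of $n^{\Omega(1)}$ against any fixed polynomial number of deterministic queries. The constant gap also holds for multiple identical bins with vector costs. The constraints are built for this purpose from algebraic codes, and the lower bounds are unconditional.
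\end{abstract}

\section{Introduction}

In the \emph{submodular multiple knapsack problem with $d$ resources} ($d$-SMKP), there are $n$ elements and $m$ bins. Every element has a cost vector in $\mathbb{R}_+^d$ and every bin has a budget vector in $\mathbb{R}_+^d$. We wish to pack elements into the bins, within all budgets, so as to maximize a monotone submodular function $f$ of the packed set. The costs and budgets are known, and $f$ is available through a value oracle. The case $d=1$ is the usual SMKP. The case $m=1$ is submodular maximization under $d$ knapsack constraints.

Fairstein et al.~\cite{FKNRS20} gave a randomized $(1-e^{-1}-\epsilon)$-approximation for SMKP, which is optimal up to $\epsilon$ \cite{NW78}. Sun, Zhang and Zhang \cite{SZZ23} obtained the same ratio deterministically. This sequence of events is typical of the area. Optimal randomized ratios have been matched deterministically, up to $\epsilon$, for unconstrained maximization \cite{BF16}, for monotone maximization over a matroid \cite{CCPV11,BF24}, and very recently for non-monotone maximization over a matroid or a fixed number of knapsacks \cite{CGLSZ26}.

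Each of these results uses the structure of its constraint. It is natural to ask whether they are instances of a general principle. Buchbinder and Feldman \cite{BF16} raised the question of whether randomization is inherently necessary in submodular maximization. Buchbinder, Feldman and Garg \cite{BFG19} later remarked that they knew of no provable gap between deterministic and randomized ratios. To the best of our knowledge, no gap has been published for the basic task of maximizing a submodular function over a known family of sets with polynomially many value queries.

In this paper, we show that there is no such principle. It fails for a single bin once the number of resources is polynomial. Throughout, a \emph{profit function} is a normalized monotone submodular function, and an approximation ratio must hold for all profit functions.

\begin{theorem}\label{thm:const}
Fix a prime $q\ge 7$. For infinitely many $n$, there is an explicit system of $n^{O(1)}$ knapsack constraints on $n$ elements with the following properties.
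\begin{enumerate}
\item A randomized polynomial-time algorithm achieves ratio $1/(3q+1)$ in expectation.
\item Every deterministic algorithm with ratio greater than $2/(q^2-1)$ makes $n^{\Omega(\log n)}$ queries.
\item The deterministic greedy algorithm achieves ratio $1/(q^2+1)$.
\end{enumerate}
The hidden constants depend on $q$. If the constraint is only required to be down-closed and decidable in polynomial time, the bound in item~2 can be raised to $2^{\Omega(\sqrt n)}$.
\end{theorem}

For $q=7$, the first two ratios are $1/22$ and $1/24$. For large $q$, the best deterministic ratio is the square of the randomized guarantee, up to a constant factor. When the ratios may depend on $n$, the gap can be polynomial.

\begin{theorem}\label{thm:poly}
There is a randomized polynomial-time algorithm $\mathcal{A}$ for which the following hold.
\begin{enumerate}
\item For every constant $h$ there is $\delta>0$ such that, for infinitely many $n$, there is an explicit system of at most $n^{195}$ knapsack constraints on which $\mathcal{A}$ achieves a ratio $\alpha_n$, while no deterministic algorithm with at most $n^h$ queries beats $n^{-\delta}\alpha_n$.
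\item For infinitely many $n$, there is an explicit down-closed constraint, decidable in polynomial time, on which $\mathcal{A}$ achieves a ratio $\alpha_n$, while no deterministic algorithm with at most $2^{n^{1/50}}$ queries beats $n^{-1/200}\alpha_n$.
\end{enumerate}
In both items, $\alpha_n=n^{-\Theta(1)}$.
\end{theorem}

A key insight of \cite{SZZ23} is that many identical bins make a greedy approach nearly optimal when $d=1$. In the appendix, we show that the constant gap survives with many identical bins when $d$ is polynomial.

\subsection{Technique Overview}

The matroids of Balcan and Harvey \cite{BH18} allow an adversary to give low value to any chosen members of a family of nearly disjoint sets. This defeats deterministic algorithms. It defeats randomized algorithms too, because the adversary can spare a single member. We need a family in which any few members can be made poor while another stays good, but in which no good member can be alone.

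\subsubsection{The Randomized Algorithm}

Our elements are pairs of a position and a label from a vector space over $\F_q$. The largest feasible sets are the codewords of a linear code of length $k$. Certain unions of $k/q^2$ lines of labels are feasible as well.

Let $O$ be the optimal codeword and let $Z$ be a random one. Each codeword $O+\xi Z$ with $\xi\ne0$ is uniformly distributed. At a typical position, these $q-1$ codewords fill a line through the label of $O$, except for that label. If lines have small value, then a typical label adds little to the rest of its line. In that case, $O$ is worth little more than $q-1$ random codewords. Only a few codewords have many atypical labels, and list decoding finds them all. The underlying idea is the random self-reduction of Beaver and Feigenbaum \cite{BeF90} and Lipton \cite{Lip91}, with submodularity in place of interpolation.

\subsubsection{The Deterministic Lower Bounds}

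The self-reduction relates $O$ to codewords that depend on $O$, so a deterministic algorithm does not know where to apply it. We answer its queries by a function under which \emph{all} feasible sets are poor. Each answer has a witness, which is a small set of codewords. After the run, we raise the value of the codewords that are not short linear combinations of witnesses.

The difficulty is to preserve submodularity while doing so. The self-reduction forbids a sharp boundary between poor and good codewords. We therefore let the value grow gradually with the length of the shortest combination. For Theorem~\ref{thm:const}, witnesses are subspaces, and we spread the growth over many scales so that the violations of submodularity telescope. For Theorem~\ref{thm:poly}, only a constant number of scales is affordable, and witnesses are weighted configurations of points and lines.

\subsection{Related Work}

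For one knapsack constraint, Sviridenko \cite{Svi04} gave a deterministic $(1-e^{-1})$-approximation. Kulik, Shachnai and Tamir \cite{KST13} achieved $1-e^{-1}-\epsilon$ for any fixed $d$ by randomized rounding. For arbitrary $d$, Azar and Gamzu \cite{AG12} achieved $1-e^{-1}-\epsilon$ deterministically when each budget is $\Omega(\epsilon^{-2}\log d)$ times the largest cost in its constraint. Our systems have unbounded $d$ and do not satisfy this condition.

General tools for derandomization include distributions of small support \cite{BF16} and the extended multilinear extension \cite{BF25}. Adamczyk, Ueltzen and Vondr\'ak \cite{AUV26} study fixed query families for the unconstrained problem. Our results show that no tool can preserve the ratio under every constraint.

Our hard functions take a minimum over witnesses and truncate it before the witnesses become large. This follows the approach of \cite{BH18}. The counts of points and lines in Section~\ref{sec:poly} are predimensions in the style of Hrushovski \cite{Hru93}. Our code is a concatenated Reed--Muller code. We decode it in the standard way, first the inner code and then the outer one (see, e.g., \cite{STV01}), using \cite{GS99,PW04}.

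\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and gives three short lemmas. Section~\ref{sec:constraint} defines the constraint, and Section~\ref{sec:rand} presents the randomized algorithm. Sections~\ref{sec:const} and~\ref{sec:poly} prove Theorems~\ref{thm:const} and~\ref{thm:poly} and can be read independently. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

A function $f:2^N\to\mathbb{R}_+$ is a \emph{profit function} if $f(\emptyset)=0$, $f(S)\le f(S')$ whenever $S\subseteq S'$, and $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(A\mid S)$ for $f(A\cup S)-f(S)$. An optimal feasible set is denoted by $OPT$.

An algorithm knows the constraint, including the parameters that define it. It may query any set, feasible or not, and must output a feasible set. We count the output as one of its queries. Our lower bounds allow unlimited computation. In running times, arithmetic on oracle answers and drawing a uniform element of $\F_q$ have unit cost. A \emph{line} in a vector space always means an affine line.

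\subsection{The Greedy Algorithm}

Given non-empty families $\mathcal{G}_1,\dots,\mathcal{G}_b$ of subsets of $N$, the procedure \textsc{Greedy} \cite{FNW78} chooses, for $j=1,\dots,b$, a set $A_j\in\mathcal{G}_j$ that maximizes $f(A_j\mid A_1\cup\dots\cup A_{j-1})$. It returns $G=A_1\cup\dots\cup A_b$.

\begin{lemma}\label{lem:greedy}
The output of \textsc{Greedy} satisfies $\sum_{j=1}^b\max_{A\in\mathcal{G}_j}f(A\mid G)\le f(G)$.
\end{lemma}

\begin{proof}
By submodularity and the choice of $A_j$, the $j$-th term is at most $f(A_j\mid A_1\cup\dots\cup A_{j-1})$. These marginals sum to $f(G)$.
\end{proof}

\subsection{Truncated Minima}

Let $R>0$ and let $\mathcal{T}$ be a finite set, whose members we call \emph{witnesses}. For each $T\in\mathcal{T}$, let $\Phi(\cdot,T)$ be a monotone set function with values in $\mathbb{R}\cup\{\infty\}$. The \emph{truncated minimum} of $\Phi$ is
\[ f(S)=\min\Big\{R,\ \min_{T\in\mathcal{T}}\Phi(S,T)\Big\}. \]

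\begin{lemma}\label{lem:trunc}
Suppose that $f(\emptyset)=0$ and that $\Phi(S,T)+\Phi(S',T')\ge f(S\cup S')+f(S\cap S')$ for all sets $S,S'$ and witnesses $T,T'$. Then $f$ is a profit function.
\end{lemma}

\begin{proof}
A minimum of monotone functions is monotone. If $f(S)$ and $f(S')$ are both less than $R$, apply the hypothesis to their minimizing witnesses. Otherwise, say $f(S)=R$. Then $f(S\cup S')\le f(S)$ and $f(S\cap S')\le f(S')$.
\end{proof}

\begin{lemma}\label{lem:adv}
Let $f$ and $f'$ be the truncated minima of $\Phi$ and $\Phi'$, with the same $R$ and $\mathcal{T}$, and assume $\Phi\le\Phi'$. Run a deterministic algorithm on $f$, and for each query $S$ fix a witness $T_S$ that minimizes $\Phi(S,\cdot)$. If $\Phi'(S,T_S)=\Phi(S,T_S)$ for every query $S$, then the algorithm returns the same set, with the same value, on $f'$.
\end{lemma}

\begin{proof}
Every query satisfies $f(S)\le f'(S)\le\min\{R,\Phi'(S,T_S)\}=f(S)$. So the two runs coincide.
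\end{proof}

\section{The Constraint}\label{sec:constraint}

The parameters are a prime $q\ge7$ and positive integers $s,\eta,\mu,\Delta$ that satisfy
\begin{equation}\label{eq:param}
s\ge3\qquad\text{and}\qquad K:=q^{\eta}\ge16\Delta q^{s+4}.
\end{equation}
Let $\K$ be the field with $K$ elements, let $V=\F_q^s$, and fix a surjective $\F_q$-linear map $\pi:\K\to V$. Let $W$ be the set of polynomials over $\K$ in $\mu$ variables of total degree at most $\Delta$. We regard $W$ as a vector space over $\F_q$. Its dimension is
\[ D=\eta\binom{\mu+\Delta}{\Delta}. \]

A \emph{position} is a pair $i=(x,\beta)$ with $x\in\K^\mu$ and $\beta\in\K^*=\K\setminus\{0\}$. There are $k=K^\mu(K-1)$ positions. Each position defines a surjective $\F_q$-linear map
\[ L_i:W\to V,\qquad L_iP=\pi(\beta P(x)). \]
The ground set $N$ consists of all pairs $(i,p)$ of a position $i$ and a label $p\in V$. Thus $n=kq^s$. For $S\subseteq N$, let $S_i=\{p:(i,p)\in S\}$.

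The \emph{codeword} of $P\in W$ is the set $C_P=\{(i,L_iP)\}_i$. For $Y\subseteq W$, let $C_Y=\bigcup_{P\in Y}C_P$. We split the positions, in any fixed way, into $b=k/q^2$ \emph{groups} of $q^2$ positions each. A \emph{line of a group} is a set $\{i\}\times\ell$, where $i$ is in the group and $\ell$ is a line of $V$.

\begin{definition}\label{def:F}
A set $S\subseteq N$ belongs to the family $\mathcal{F}$ of feasible sets if at least one of the following holds.
\begin{enumerate}
\item[(F1)] $S$ is contained in a codeword.
\item[(F2)] $S$ is contained in a union of $b$ lines, one of each group.
\item[(F3)] $|S|\le b$.
\end{enumerate}
\end{definition}

The family $\mathcal{F}$ is down-closed, and its members have at most $k$ elements. Condition (F1) is a linear system over $\F_q$, so membership is decidable in polynomial time.

\begin{lemma}\label{lem:dist}
For each $y\in\K^*$, at most a $q^{-s}$ fraction of the $\beta\in\K^*$ satisfy $\pi(\beta y)=0$. For each non-zero $P\in W$, at most a $2q^{-s}$ fraction of the positions satisfy $L_iP=0$.
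\end{lemma}

\begin{proof}
As $\beta$ ranges over $\K^*$, so does $\beta y$. Hence the first fraction is $(Kq^{-s}-1)/(K-1)\le q^{-s}$. By the Schwartz--Zippel lemma, $P$ vanishes on at most a $\Delta/K\le q^{-s}$ fraction of $\K^\mu$. The second claim follows.
\end{proof}

We next describe $\mathcal{F}$ by knapsack constraints. The main step is that, for large sets, (F1) can be checked locally. Let $\gamma=\eta(\Delta+1)(\Delta+2)$.

\begin{lemma}\label{lem:local}
If $|S|>b$ and every subset of $S$ of size at most $\gamma$ is contained in a codeword, then $S$ is contained in a codeword.
\end{lemma}

\begin{proof}
The set $S$ has at most one element at each position. Call $x\in\K^\mu$ \emph{rich} if $S$ has elements at more than $(K-1)/(2q^2)$ positions of the form $(x,\beta)$. The other points account for at most $b/2$ elements of $S$, so more than $K^\mu/(2q^2)$ points are rich.

Let $x$ be rich. Since $q^s\ge2q^2$, Lemma~\ref{lem:dist} shows that the maps $y\mapsto\pi(\beta y)$, over the positions $(x,\beta)$ used by $S$, have no common non-zero kernel vector. As $\K$ has dimension $\eta$ over $\F_q$, at most $\eta$ of these maps already have this property. So at most $\eta$ elements of $S$ determine $P(x)$ for every $P$ whose codeword contains them.

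Let $z\in\K^\mu$. The $(K^\mu-1)/(K-1)$ $\K$-lines through $z$ partition the other points. One of them therefore contains at least $(K-1)/(2q^2)-1\ge\Delta+1$ rich points. By interpolation along it, there is $A_z\subseteq S$ with $|A_z|\le\eta(\Delta+1)$ such that all $P$ with $A_z\subseteq C_P$ have the same value at $z$. At least one such $P$ exists. Call this value $P^*(z)$.

For any $\Delta+2$ points, the union of their sets $A_z$ has size at most $\gamma$, so $P^*$ agrees with a member of $W$ on these points. Hence $P^*$ has degree at most $\Delta$ on every $\K$-line. It is well known that this implies $P^*\in W$ \cite{FS95}; we recall the argument for $K>2\Delta$. By induction on $\mu$, the function $P^*$ has degree at most $\Delta$ on each hyperplane on which the last coordinate is constant. Interpolating from $\Delta+1$ such hyperplanes shows that $P^*$ is a polynomial of total degree at most $2\Delta<K$. Its top homogeneous part is non-zero at some point. If the degree exceeded $\Delta$, then so would the degree on the line through that point and the origin.

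Finally, let $u\in S$ be at position $(x,\beta)$. Some codeword $C_P$ contains $A_x+u$. Then $P(x)=P^*(x)$, and so $u\in C_{P^*}$.
\end{proof}

\begin{lemma}\label{lem:knapsack}
The family $\mathcal{F}$ is the set of solutions of at most $n^{\gamma+3}$ knapsack constraints with costs in $\{1,n+1\}$.
\end{lemma}

\begin{proof}
Call $A\subseteq N$ \emph{forbidden} if $|A|\le\gamma+3$ and $A$ satisfies neither (F1) nor (F2). We claim that $S\notin\mathcal{F}$ if and only if $|S|>b$ and $S$ contains a forbidden set. The ``if'' direction is clear. Conversely, let $S\notin\mathcal{F}$. By Lemma~\ref{lem:local}, at most $\gamma$ of its elements already violate (F1). At most three of its elements already violate (F2): either two at different positions of one group, or three at one position with non-collinear labels. Together they form a forbidden set.

For each forbidden $A$, impose the knapsack constraint
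\[ |S|+n\,|S\cap A|\le b+n\,|A|. \]
It holds automatically if $A\not\subseteq S$, and it says $|S|\le b$ if $A\subseteq S$.
\end{proof}

\section{The Randomized Algorithm}\label{sec:rand}

In this section, we show that Algorithm~\ref{alg:rand} achieves ratio $1/(3q+1)$ over $\mathcal{F}$ for all parameters that satisfy \eqref{eq:param}. It compares two greedy solutions, a short list of codewords, and one random codeword. The weight $w(i,p)$ measures how much a label adds to the rest of a random line through it. We write $w(C_P)$ for the total weight of $C_P$.

\begin{algorithm}[ht]
\SetAlgoLined
\KwIn{parameters $q,s,\eta,\mu,\Delta$, profit $f$.}
$G_1=\textsc{Greedy}$, where $\mathcal{G}_j$ consists of the lines of the $j$-th group, $1\le j\le b$.

$G_2=\textsc{Greedy}$, where $\mathcal{G}_j$ consists of all singletons, $1\le j\le b$.

Let $v=\max\{f(G_1),f(G_2)\}$ and $f_G(\cdot)=f(\cdot\mid G_1\cup G_2)$.

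For each $(i,p)\in N$, let $w(i,p)$ be the average of $f_G\big((i,p)\mid\{i\}\times(\ell-p)\big)$ over the lines $\ell$ of $V$ through $p$.

Compute $\mathcal{H}=\{P\in W: w(C_P)>2qv\}$.

Draw $X\in W$ uniformly at random.

\Return the most profitable set among $G_1$, $G_2$, $C_X$ and $C_P$ for $P\in\mathcal{H}$.
\caption{\textsc{Random-Codeword}}\label{alg:rand}
\end{algorithm}

All candidates are feasible. If $v=0$, then $f$ is identically zero, so we assume $v>0$. Let $\bar w_i$ be the average of $w(i,p)$ over $p\in V$.

\begin{lemma}\label{lem:weights}
We have $0\le w(i,p)\le v/b$ for all $(i,p)\in N$, and $\sum_i\bar w_i\le qv$.
\end{lemma}

\begin{proof}
By submodularity and Lemma~\ref{lem:greedy}, $w(i,p)\le f((i,p)\mid G_2)\le f(G_2)/b$.

For every line $\ell$, submodularity gives
\[ \sum_{p\in\ell}f_G\big((i,p)\mid\{i\}\times(\ell-p)\big)\le f_G(\{i\}\times\ell)\le f(\{i\}\times\ell\mid G_1). \]
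A uniform point together with a uniform line through it has the same distribution as a uniform line together with a uniform point on it. Hence $\bar w_i\le\frac1q\max_\ell f(\{i\}\times\ell\mid G_1)$. Each group has $q^2$ positions, so Lemma~\ref{lem:greedy} gives $\sum_i\bar w_i\le qf(G_1)$.
\end{proof}

To compute $\mathcal{H}$, we use the following theorem of Guruswami and Sudan \cite{GS99}. Given $M$ distinct pairs in $\mathbb{L}^2$, where $\mathbb{L}$ is a finite field, and an integer $\kappa\ge1$, one can list all univariate polynomials of degree at most $\kappa$ that pass through more than $\sqrt{\kappa M}$ of the pairs. The time is polynomial in $M$, $\kappa$ and $|\mathbb{L}|$. The first coordinates of the pairs need not be distinct.

\begin{lemma}\label{lem:list}
The set $\mathcal{H}$ can be computed in time $n^{O(1)}$, with an absolute constant in the exponent.
\end{lemma}

\begin{proof}
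Let $z(i,p)=\frac bv(w(i,p)-\bar w_i)$. Then $z(i,p)\in[-1,1]$ and $\sum_pz(i,p)=0$. For $x\in\K^\mu$ and $y\in\K$, define
\[ \sigma_x(y)=\frac1{K-1}\sum_{\beta\in\K^*}z\big((x,\beta),\pi(\beta y)\big),\qquad \mathcal{L}_x=\Big\{y\in\K:\sigma_x(y)\ge\frac1{2q}\Big\}. \]
If $P\in\mathcal{H}$, then $\sum_iz(i,L_iP)>qb=k/q$ by Lemma~\ref{lem:weights}. That is, the average of $\sigma_x(P(x))$ over $x$ exceeds $1/q$. Since $\sigma_x\le1$, we have $P(x)\in\mathcal{L}_x$ for more than $K^\mu/(2q)$ points $x$.

We bound $|\mathcal{L}_x|$ by the usual proof of the Johnson bound. Define vectors indexed by $\K^*\times V$ by
\[ z_x(\beta,p)=z((x,\beta),p),\qquad \phi_y(\beta,p)=\mathbf{1}[\pi(\beta y)=p]-q^{-s}. \]
Then $\langle z_x,\phi_y\rangle=(K-1)\sigma_x(y)$ and
\[ \langle\phi_y,\phi_{y'}\rangle=\big|\{\beta\in\K^*:\pi(\beta(y-y'))=0\}\big|-(K-1)q^{-s}. \]
The last quantity is at most $K-1$ for $y=y'$. By Lemma~\ref{lem:dist}, it is at most $0$ for $y\ne y'$. By Cauchy--Schwarz,
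\[ \frac{(K-1)|\mathcal{L}_x|}{2q}\le\Big\langle z_x,\sum_{y\in\mathcal{L}_x}\phi_y\Big\rangle\le\sqrt{(K-1)q^s}\cdot\sqrt{(K-1)|\mathcal{L}_x|}. \]
Hence $|\mathcal{L}_x|\le4q^{s+2}$.

As in \cite{PW04}, identify $\K^\mu$ with the extension field $\mathbb{L}$ of degree $\mu$ over $\K$. Each coordinate function has the form $x\mapsto\sum_{j<\mu}(\zeta x)^{K^j}$ for some $\zeta\in\mathbb{L}$. So every $P\in W$ is a univariate polynomial over $\mathbb{L}$ of degree at most $\kappa=\Delta K^{\mu-1}$. There are $M\le4q^{s+2}K^\mu$ pairs $(x,y)$ with $y\in\mathcal{L}_x$, and \eqref{eq:param} gives $\sqrt{\kappa M}\le K^\mu/(2q)$. The Guruswami--Sudan list therefore contains every member of $\mathcal{H}$. For each listed polynomial, we test by linear algebra whether it belongs to $W$, and then compute its weight. Since $M,\kappa,|\mathbb{L}|\le n$, the time bound follows.
\end{proof}

The next lemma is the self-reduction.

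\begin{lemma}\label{lem:self}
For every $O\in W$,
\[ f(C_O)\le2v+(q-1)\,\E[f(C_X)]+w(C_O). \]
\end{lemma}

\begin{proof}
Let $Z\in W$ be uniform, and let $A_i=\{(i,L_iO+\xi L_iZ):\xi\in\F_q\setminus\{0\}\}$. Each $A_i$ is contained in the union of the codewords $C_{O+\xi Z}$ with $\xi\ne0$. By monotonicity and submodularity,
\[ f(C_O)\le f(G_1\cup G_2)+\sum_{\xi\ne0}f(C_{O+\xi Z})+\sum_if_G\big((i,L_iO)\mid A_i\big). \]
The first term is at most $2v$. For $\xi\ne0$, the polynomial $O+\xi Z$ is uniform in $W$, so the second term has expectation $(q-1)\E[f(C_X)]$.

For the third term, note that $L_iZ$ is uniform in $V$. If $L_iZ=0$, then $A_i=\{(i,L_iO)\}$ and the $i$-th summand is zero. Conditioned on $L_iZ\ne0$, we have $A_i=\{i\}\times(\ell-L_iO)$, where $\ell$ is a uniform line through $L_iO$ and $\ell-L_iO$ is this line with the point $L_iO$ removed. So the $i$-th summand has expectation at most $w(i,L_iO)$.
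\end{proof}

\begin{theorem}\label{thm:rand}
Algorithm~\ref{alg:rand} runs in time $n^{O(1)}$, with an absolute constant in the exponent, and returns a set in $\mathcal{F}$ of expected profit at least $f(OPT)/(3q+1)$. Moreover, $f(G_2)\ge f(OPT)/(q^2+1)$.
\end{theorem}

\begin{proof}
The space $V$ has at most $n^2$ lines, so the running time follows from Lemma~\ref{lem:list}.

If $OPT$ satisfies (F2) or (F3), then $f(OPT)\le2v$ by Lemma~\ref{lem:greedy}. Otherwise, we may assume that $OPT=C_O$ for some $O\in W$. If $O\in\mathcal{H}$, the output is optimal. If $O\notin\mathcal{H}$, Lemma~\ref{lem:self} gives
\[ f(OPT)\le(2q+2)v+(q-1)\E[f(C_X)]. \]
Both $v$ and $\E[f(C_X)]$ are at most the expected profit of the output, which proves the ratio.

For the last claim, $|OPT|\le k=q^2b$, and every element has marginal value at most $f(G_2)/b$ with respect to $G_2$.
\end{proof}

\section{The Quadratic Gap}\label{sec:const}

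In this section, we assume $s\ge2q^2+5$ and set
\[ t=q^2,\qquad J=t^3,\qquad R=k-b. \]
Note that $k=bt$. The witnesses are the linear subspaces $T\subseteq W$ with $\dim T\le t$. We start from the profit function
\[ g(S)=\sum_i\dim\spn S_i. \]
Under $g$, each line is worth at most $2$, while codewords are worth almost $k$.

\begin{lemma}\label{lem:faithful}
Every subspace $T\subseteq W$ with $\dim T\le2t$ satisfies $k\dim T-b\le g(C_T)\le k\dim T$.
\end{lemma}

\begin{proof}
We have $g(C_T)=\sum_i\dim L_iT$. By Lemma~\ref{lem:dist} and a union bound over $T$, the map $L_i$ is injective on $T$ for all but $2q^{2t-s}k$ positions. The loss is at most $2t\cdot2q^{-5}k=4b/q\le b$.
\end{proof}

\subsection{The Penalty}

Let $Q\subseteq W$ be non-empty. For $j\ge0$, let $Q_j$ be the set of linear combinations of at most $t^j$ members of $Q$. For a subspace $T$, let $T_j=\spn(T\cap Q_j)$, and define
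\[ \pen_Q(T)=\frac b{t^2}\sum_{j=0}^{J-1}(\dim T-\dim T_j)\ \ge0. \]
The next lemma says that this penalty is almost submodular, with an error that does not grow with the number of scales $J$.

\begin{lemma}\label{lem:pen}
Let $T$ and $T'$ be witnesses.
\begin{enumerate}
\item If $T\subseteq Q$, then $\pen_Q(T)=0$.
\item If $T\not\subseteq Q_J$, then $\pen_Q(T)\ge k$.
\item $\pen_Q(T+T')+\pen_Q(T\cap T')\le\pen_Q(T)+\pen_Q(T')+b/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 is immediate. The space $T_j$ has a basis of at most $t$ members of $Q_j$, so
\begin{equation}\label{eq:shift}
T_j\subseteq Q_{j+1}.
\end{equation}
If $T\not\subseteq Q_J$, it follows that $T_j\ne T$ for all $j<J$. Then $\pen_Q(T)\ge bJ/t^2=k$, which is item~2.

For item~3, we have $T_j+T'_j\subseteq(T+T')_j$ by definition and $T_j\cap T'_j\subseteq(T\cap T')_{j+1}$ by \eqref{eq:shift}. Hence
\[ \dim T_j+\dim T'_j\le\dim(T+T')_j+\dim(T\cap T')_{j+1}. \]
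Sum over $0\le j<J$. Shifting the index in the last term back to $j$ changes the sum by at most $\dim(T\cap T')_J\le t$. Since $\dim T+\dim T'=\dim(T+T')+\dim(T\cap T')$, item~3 follows.
\end{proof}

\subsection{The Hard Functions}

Let $\psi(x)=2x-x^2/(2t)$, so that $\psi(x)\ge x$ for $0\le x\le2t$. For every subspace $T$, define
\[ \Phi_Q(S,T)=g(S\cup C_T)-k\dim T+b\,\psi(\dim T)+\pen_Q(T). \]
Let $f_Q$ be the truncated minimum of $\Phi_Q$ over the witnesses. By Lemma~\ref{lem:faithful},
\begin{equation}\label{eq:barrier}
\Phi_Q(S,T)\ge b(\dim T-1)+\pen_Q(T)\qquad\text{whenever }\dim T\le2t.
\end{equation}

\begin{lemma}\label{lem:fQ}
For every non-empty $Q\subseteq W$, the function $f_Q$ is a profit function.
\end{lemma}

\begin{proof}
We have $\Phi_Q(\emptyset,\{0\})=0$, and all other witnesses give non-negative values by \eqref{eq:barrier}. So $f_Q(\emptyset)=0$. We claim that for all witnesses $T,T'$,
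\begin{equation}\label{eq:joint}
\Phi_Q(S,T)+\Phi_Q(S',T')\ge\Phi_Q(S\cup S',T+T')+\Phi_Q(S\cap S',T\cap T').
\end{equation}

Consider the first term of $\Phi_Q$ at a position $i$. Let $U=\spn S_i+L_iT$ and $U'=\spn S'_i+L_iT'$. Then
\[ U+U'=\spn(S_i\cup S'_i)+L_i(T+T'),\qquad U\cap U'\supseteq\spn(S_i\cap S'_i)+L_i(T\cap T'). \]
By the dimension formula, the first term satisfies \eqref{eq:joint}, and the second term satisfies it with equality.

If one of $T,T'$ contains the other, the last two terms also satisfy \eqref{eq:joint} with equality. Otherwise, let $x,y,z$ be the dimensions of $T$, $T'$ and $T\cap T'$. Then
\[ \psi(x)+\psi(y)-\psi(x+y-z)-\psi(z)=\frac{(x-z)(y-z)}t\ge\frac1t. \]
After multiplication by $b$, this pays for the error in item~3 of Lemma~\ref{lem:pen}. This proves \eqref{eq:joint}.

The space $T\cap T'$ is a witness. If $T+T'$ is not a witness, then $t<\dim(T+T')\le2t$, and \eqref{eq:barrier} gives $\Phi_Q(S\cup S',T+T')\ge k\ge R$. In either case, the right side of \eqref{eq:joint} is at least $f_Q(S\cup S')+f_Q(S\cap S')$. Now apply Lemma~\ref{lem:trunc}.
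\end{proof}

For $Q=W$, the penalty is identically zero. We use $f_W$ to answer the queries.

\begin{lemma}\label{lem:values}
Every $S\in\mathcal{F}$ satisfies $f_W(S)\le2b$. For every non-empty $Q\subseteq W$ and every $O\in W\setminus Q_J$, we have $f_Q(C_O)=R$.
\end{lemma}

\begin{proof}
If $S$ satisfies (F2) or (F3), the witness $\{0\}$ gives $f_W(S)\le g(S)\le2b$. If $S\subseteq C_P$, the witness $\spn\{P\}$ gives $f_W(S)\le b\psi(1)\le2b$.

Now let $O\notin Q_J$ and let $T$ be a witness. If $O\in T$, then $\Phi_Q(C_O,T)\ge k$ by \eqref{eq:barrier} and item~2 of Lemma~\ref{lem:pen}. If $O\notin T$, then Lemma~\ref{lem:faithful} gives
\[ g(C_O\cup C_T)=g(C_{T+\spn\{O\}})\ge k(\dim T+1)-b. \]
So $\Phi_Q(C_O,T)\ge k-b=R$.
\end{proof}

\begin{theorem}\label{thm:lb1}
Assume $s\ge2q^2+5$. A deterministic algorithm for $\mathcal{F}$ that makes fewer than $q^{D/t^J-t-1}$ queries has ratio at most $2/(q^2-1)$.
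\end{theorem}

\begin{proof}
Run the algorithm on $f_W$, and let $\tau$ be the number of its queries. Fix a minimizing witness for each query, and let $Q$ be the union of these witnesses. Then $1\le|Q|\le\tau q^t$, and so
\[ |Q_J|\le(q|Q|)^{t^J}<q^D=|W|. \]
By Lemma~\ref{lem:values}, the optimum of $f_Q$ over $\mathcal{F}$ is $R=(q^2-1)b$.

We have $\Phi_Q\ge\Phi_W$, with equality on the chosen witnesses by item~1 of Lemma~\ref{lem:pen}. By Lemmas~\ref{lem:adv} and~\ref{lem:values}, the algorithm obtains profit at most $2b$ on $f_Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Take $s=2q^2+5$, $\eta=s+6$ and $\Delta=2$, and let $\mu$ grow. Condition \eqref{eq:param} holds because $q^2\ge32$. By Lemma~\ref{lem:knapsack}, $\mathcal{F}$ is given by at most $n^{12\eta+3}$ knapsack constraints. Items~1 and~3 follow from Theorem~\ref{thm:rand}. Since $n\le K^{\mu+2}$ and $D\ge\mu^2$, we have $D=\Omega(\log^2n)$. Item~2 follows from Theorem~\ref{thm:lb1}.

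For the last claim, keep $s$, take $\mu=1$ and $\Delta=\lfloor K/(16q^{s+4})\rfloor$, and let $\eta$ grow. Then $n\le K^2q^s$ and $D\ge\Delta=\Omega(\sqrt n)$. The same two theorems apply.
\end{proof}

\section{The Polynomial Gap}\label{sec:poly}

The previous section needs $s>q^2$, which forces $q$ to be very small compared with $n$. To let $q$ be a power of $n$, we replace linear rank on $V$ by a function that gives lines small value but has large total value even when $s$ is constant.

In this section, $s\ge11$ and $q$ is larger than a suitable absolute constant. Let $\lambda=\lceil q^{1/12}\rceil$, and let $a$ be the largest multiple of $4$ with $a^3\lambda\le q^2$. Thus $a=\Theta(q^{23/36})$. We redefine $t$ and $R$, and set
\[ \theta=2a\lambda,\qquad t=4\theta,\qquad H=a^2/8,\qquad r=k/H,\qquad R=k/2. \]
For large $q$, we have $a\ge4$ and
\begin{equation}\label{eq:param2}
t\le q,\qquad bt\le r,\qquad r/R=16/a^2\le q^{-5/4}.
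\end{equation}

\subsection{Configurations of Points and Lines}

\begin{definition}
A \emph{configuration} in a vector space over $\F_q$ is a pair $\Gamma=(Y,\Lambda)$, where $Y$ is a set of points and $\Lambda$ is a set of lines contained in $Y$. It is \emph{$x$-closed} if every line outside $\Lambda$ meets $Y$ in at most $x$ points. Unions and intersections of configurations are taken componentwise.
\end{definition}

Let $Y^\circ$ be the set of points of $Y$ that lie on no line of $\Lambda$. For a non-negative weight $\omega$ on the points, let $\omega(\cdot)$ denote total weight, and let $\omega^*(\ell)$ be the largest weight on $\ell$. Define
\[ \delta_{\omega,x}(\Gamma)=\omega(Y)-\sum_{\ell\in\Lambda}\big(\omega(\ell)-x\,\omega^*(\ell)\big). \]
This count is \emph{modular}: its values on $\Gamma$ and $\Gamma'$ have the same sum as its values on $\Gamma\cup\Gamma'$ and $\Gamma\cap\Gamma'$. We use two special cases,
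\[ \nu(\Gamma)=\delta_{1,t}(\Gamma)=|Y|-(q-t)|\Lambda|\qquad\text{and}\qquad\delta_\omega(\Gamma)=\delta_{\omega,a}(\Gamma). \]

\begin{lemma}\label{lem:count}
Let $\Gamma=(Y,\Lambda)$ be a configuration.
\begin{enumerate}
\item $\delta_{\omega,x}(\Gamma)\ge\omega(Y^\circ)+(x-|\Lambda|)\sum_{\ell\in\Lambda}\omega^*(\ell)$.
\item If $|\Lambda|\le t/4$, and $\Gamma_0=(Y_0,\Lambda_0)$ is $(t/2)$-closed with $Y_0\subseteq Y$, then $\nu(\Gamma_0)\le\nu(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two lines share at most one point. So the points of $\ell\in\Lambda$ that lie on no other line of $\Lambda$ have weight at least $\omega(\ell)-|\Lambda|\,\omega^*(\ell)$. This gives item~1.

For item~2, each $\ell\in\Lambda\setminus\Lambda_0$ has at least $q-t/2-t/4\ge q-t$ points that lie neither in $Y_0$ nor on another line of $\Lambda$. Hence $|Y|\ge|Y_0|+(q-t)|\Lambda\setminus\Lambda_0|$. It follows that $\nu(\Gamma)\ge|Y_0|-(q-t)|\Lambda\cap\Lambda_0|\ge\nu(\Gamma_0)$.
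\end{proof}

For $A\subseteq V$, define
\[ \rho(A)=\min\Big\{t^2/8,\ \min\{\nu(Y,\Lambda):A\subseteq Y,\ |\Lambda|\le t/4\}\Big\}, \]
where $(Y,\Lambda)$ ranges over configurations in $V$.

\begin{lemma}\label{lem:rho}
The function $\rho$ is a profit function. It is at most $1$ on each point and at most $t$ on each line. If $(Y,\Lambda)$ is $(t/2)$-closed, $|\Lambda|\le t/4$ and $\nu(Y,\Lambda)\le t^2/8$, then $\rho(Y)=\nu(Y,\Lambda)$.
\end{lemma}

\begin{proof}
The function $\rho$ is a truncated minimum whose witnesses are the configurations with at most $t/4$ lines. Here a witness has value $\infty$ if it does not contain $A$. By item~1 of Lemma~\ref{lem:count}, $\nu\ge0$ on witnesses, so $\rho(\emptyset)=0$. The intersection of two witnesses is a witness. If their union is not a witness, it has between $t/4$ and $t/2$ lines, and the same item gives $\nu\ge t^2/8$ for it. Since $\nu$ is modular, Lemma~\ref{lem:trunc} applies.

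The bounds on points and lines come from the configurations $(\{p\},\emptyset)$ and $(\ell,\{\ell\})$. The last claim follows from item~2 of Lemma~\ref{lem:count}.
\end{proof}

From now on, $g(S)=\sum_i\rho(S_i)$. This is a profit function on $N$. We next define the configurations in $W$ that will serve as witnesses.

\begin{definition}
A configuration $\Gamma=(Y,\Lambda)$ in $W$ is \emph{tame} if it is $\theta$-closed, $|\Lambda|\le a/4$ and $\nu(\Gamma)\le at/4$. It is \emph{regular} if it is $2\theta$-closed, $|\Lambda|\le a/2$ and $\nu(\Gamma)\le at/2$.
\end{definition}

Let $\Gamma$ and $\Gamma'$ be tame. Their intersection is $\theta$-closed, and $0\le\nu(\Gamma\cap\Gamma')\le\nu(\Gamma)$ by Lemma~\ref{lem:count}. So $\Gamma\cap\Gamma'$ is tame, and $\Gamma\cup\Gamma'$ is regular by modularity. Adding one point to a tame configuration also gives a regular one.

\begin{lemma}\label{lem:faithful2}
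Every regular $\Gamma=(Y,\Lambda)$ satisfies $|g(C_Y)-k\,\nu(\Gamma)|\le r/4$.
\end{lemma}

\begin{proof}
We have $|Y|\le\nu(\Gamma)+q|\Lambda|\le q^2$. Call a position $i$ \emph{faithful} if $L_i$ does not vanish on any non-zero vector of the form $(P_3-P_1)-\xi(P_2-P_1)$ with $P_1,P_2,P_3\in Y$ and $\xi\in\F_q$. There are at most $q^7$ such vectors. By Lemma~\ref{lem:dist}, at most $2q^{-4}k$ positions are not faithful.

Let $i$ be faithful. Then $L_i$ is injective on $Y$, and points of $Y$ with collinear images are collinear. So the image of $\Gamma$ is a configuration in $V$ with the same numbers of points and lines. If a line of $V$ contains more than $2\theta=t/2$ points of $L_iY$, then their preimages in $Y$ lie on one line, which must belong to $\Lambda$. Hence the image is $(t/2)$-closed. Since $a/2\le t/4$ and $at/2\le t^2/8$, Lemma~\ref{lem:rho} gives $\rho(L_iY)=\nu(\Gamma)$.

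At every other position, both $\rho(L_iY)$ and $\nu(\Gamma)$ lie in $[0,t^2/8]$. The total error is at most $2q^{-4}k\cdot t^2/8\le b/4\le r/4$.
\end{proof}

A weight $\omega:W\to[1,\infty)$ is \emph{smooth} if, on every line $\ell$, all points but at most one have weight at least $\omega^*(\ell)/\lambda$.

\begin{lemma}\label{lem:closure}
Let $\omega$ be smooth, and let $\Gamma=(Y,\Lambda)$ be regular with $\delta_\omega(\Gamma)<H$. Then either $\Gamma$ is tame, or there is a tame $\Gamma^*=(Y^*,\Lambda^*)$ with $Y\subseteq Y^*$ and $\delta_\omega(\Gamma^*)\le\delta_\omega(\Gamma)-1$.
\end{lemma}

\begin{proof}
Consider any configuration $(Y,\Lambda)$ with $|\Lambda|\le a/2$ and $\delta_\omega<H$. By Lemma~\ref{lem:count}, $|Y^\circ|+\frac a2|\Lambda|<H$. Therefore
\begin{equation}\label{eq:small}
|\Lambda|<a/4\qquad\text{and}\qquad\nu\le|Y^\circ|+t|\Lambda|\le\frac{2t}a\,H=at/4.
\end{equation}

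Start from $\Gamma$. While some line $\ell\notin\Lambda$ meets $Y$ in more than $\theta$ points, add $\ell$ to $\Lambda$ and add its points to $Y$. By smoothness, such a step changes $\delta_\omega$ by
\[ a\,\omega^*(\ell)-\omega(\ell\cap Y)\le(a-\theta/\lambda)\,\omega^*(\ell)\le-1. \]
By induction, \eqref{eq:small} holds before and after each step. So the process stops, and it stops at a tame configuration.
\end{proof}

\subsection{The Hard Functions}

For a smooth weight $\omega$ and a configuration $\Gamma=(Y,\Lambda)$ in $W$, define
\[ \Phi_\omega(S,\Gamma)=g(S\cup C_Y)-k\,\nu(\Gamma)+r\,\delta_\omega(\Gamma). \]
Let $f_\omega$ be the truncated minimum of $\Phi_\omega$ over the tame configurations. By Lemma~\ref{lem:faithful2},
\begin{equation}\label{eq:approx}
\big|\Phi_\omega(S,\Gamma)-g(S\mid C_Y)-r\,\delta_\omega(\Gamma)\big|\le r/4\qquad\text{for regular }\Gamma.
\end{equation}

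\begin{lemma}\label{lem:fomega}
For every smooth $\omega$, the function $f_\omega$ is a profit function.
\end{lemma}

\begin{proof}
The empty configuration has value $0$ at $S=\emptyset$. Every other tame configuration has $\delta_\omega\ge1$ by Lemma~\ref{lem:count}, and hence positive value by \eqref{eq:approx}. So $f_\omega(\emptyset)=0$.

Let $\Gamma=(Y,\Lambda)$ and $\Gamma'=(Y',\Lambda')$ be tame. Write $\widehat S=S\cup S'$ and $\widehat\Gamma=\Gamma\cup\Gamma'$. We have $C_{Y\cup Y'}=C_Y\cup C_{Y'}$ and $C_{Y\cap Y'}\subseteq C_Y\cap C_{Y'}$. Since $g$ is a profit function and both counts are modular,
\[ \Phi_\omega(S,\Gamma)+\Phi_\omega(S',\Gamma')\ge\Phi_\omega(\widehat S,\widehat\Gamma)+\Phi_\omega(S\cap S',\Gamma\cap\Gamma'). \]
The last term is at least $f_\omega(S\cap S')$. By Lemma~\ref{lem:trunc}, it remains to show that $\Phi_\omega(\widehat S,\widehat\Gamma)\ge f_\omega(\widehat S)$.

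\textbf{Case 1:} $\widehat\Gamma$ is tame. The claim holds by definition.

\textbf{Case 2:} $\delta_\omega(\widehat\Gamma)\ge H$. Since $\widehat\Gamma$ is regular, \eqref{eq:approx} gives $\Phi_\omega(\widehat S,\widehat\Gamma)\ge k-r/4\ge R$.

\textbf{Case 3:} neither holds. Apply Lemma~\ref{lem:closure} to $\widehat\Gamma$ to get a tame $\Gamma^*$. By submodularity, $g(\widehat S\mid C_{Y^*})\le g(\widehat S\mid C_{Y\cup Y'})$. Using \eqref{eq:approx} twice,
\[ f_\omega(\widehat S)\le\Phi_\omega(\widehat S,\Gamma^*)\le g(\widehat S\mid C_{Y\cup Y'})+r\,\delta_\omega(\widehat\Gamma)-3r/4\le\Phi_\omega(\widehat S,\widehat\Gamma). \qedhere \]
\end{proof}

The constant weight $1$ is smooth. We use $f_1$ to answer the queries.

\begin{lemma}\label{lem:values2}
Every $S\in\mathcal{F}$ satisfies $f_1(S)\le r$. If $\omega$ is smooth and $\omega(O)\ge H$, then $f_\omega(C_O)=R$.
\end{lemma}

\begin{proof}
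If $S$ satisfies (F2) or (F3), the empty configuration gives $f_1(S)\le g(S)\le bt\le r$. If $S\subseteq C_P$, the configuration $(\{P\},\emptyset)$ gives $f_1(S)\le g(C_P)-k+r\le r$.

For the second claim, let $\Gamma=(Y,\Lambda)$ be tame. If $O\in Y$, then $\delta_\omega(\Gamma)\ge\omega(O)\ge H$ by Lemma~\ref{lem:count}. So $\Phi_\omega(C_O,\Gamma)\ge k-r/4$ by \eqref{eq:approx}. If $O\notin Y$, apply Lemma~\ref{lem:faithful2} to $(Y\cup\{O\},\Lambda)$. It gives $g(C_O\cup C_Y)\ge k(\nu(\Gamma)+1)-r/4$. Since $\delta_\omega(\Gamma)\ge0$, again $\Phi_\omega(C_O,\Gamma)\ge k-r/4\ge R$.
\end{proof}

\begin{theorem}\label{thm:lb2}
Assume that $s\ge11$ and that $q$ is sufficiently large. A deterministic algorithm for $\mathcal{F}$ that makes at most $q^{D/2^{24}-3}$ queries has ratio at most $q^{-5/4}$.
\end{theorem}

\begin{proof}
Run the algorithm on $f_1$, and let $\tau$ be the number of its queries. Fix a minimizing tame configuration for each query. Let $Q_0$ be the union of their point sets, or $\{0\}$ if this union is empty. Then $|Q_0|\le\tau q^2$. Define
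\[ Q_{j+1}=\{P+\xi(P'-P):P,P'\in Q_j,\ \xi\in\F_q\}\supseteq Q_j. \]
Since $q|Q_{j+1}|\le(q|Q_j|)^2$, we get $q|Q_{24}|\le(\tau q^3)^{2^{24}}\le|W|$. So there is some $O\in W\setminus Q_{24}$.

Let the \emph{level} of $P\in W$ be the least $j\le24$ with $P\in Q_j$, or $24$ if there is none. Let $\omega(P)$ be $\lambda$ raised to the level of $P$. If the second smallest level on a line is $j$, then all levels on that line are at most $j+1$. Hence $\omega$ is smooth. Also, $\omega(O)=\lambda^{24}\ge q^2\ge H$. By Lemma~\ref{lem:values2}, the optimum of $f_\omega$ over $\mathcal{F}$ is $R$.

For a tame $\Gamma$, Lemma~\ref{lem:count} gives $\delta_\omega(\Gamma)-\delta_1(\Gamma)=\delta_{\omega-1}(\Gamma)\ge0$. This difference is zero if all points of $\Gamma$ lie in $Q_0$. By Lemmas~\ref{lem:adv} and~\ref{lem:values2}, the algorithm obtains profit at most $r$ on $f_\omega$. Its ratio is at most $r/R\le q^{-5/4}$, by \eqref{eq:param2}.
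\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\mathcal{A}$ be Algorithm~\ref{alg:rand} and let $\alpha_n=1/(3q+1)$. Take $s=11$ and $\eta=16$, and let the prime $q$ grow. Condition \eqref{eq:param} holds whenever $\Delta\le q/16$, and $n\le q^{16\mu+27}$.

For item~1, take $\Delta=2$. Then $\gamma+3=195$ in Lemma~\ref{lem:knapsack}, and $D=8(\mu+1)(\mu+2)$. Choose a constant $\mu$ with $D/2^{24}-3\ge h(16\mu+27)$, so that Theorem~\ref{thm:lb2} applies to algorithms with $n^h$ queries. Let $\delta=1/(5(16\mu+27))$. Then $n^\delta\le q^{1/5}$, and so $q^{-5/4}\le n^{-\delta}\alpha_n$ for large $q$.

For item~2, take $\mu=1$ and $\Delta=\lfloor q/16\rfloor$. Then $n\le q^{43}$ and $D=16(\Delta+1)\ge q$. For large $q$, we have $2^{n^{1/50}}\le q^{D/2^{24}-3}$ and $q^{-5/4}\le n^{-1/200}\alpha_n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, under some explicit systems of polynomially many knapsack constraints, randomized algorithms approximate monotone submodular functions strictly better than deterministic algorithms with polynomially many value queries. Deterministic algorithms such as the one for SMKP \cite{SZZ23} must therefore rely on the structure of their constraints.

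Our systems are artificial, and we have not tried to reduce their size. It remains open whether a gap occurs for a classical constraint, such as matroid intersection or independent sets in a graph. It is also open how large the gap can be. By item~3 of Theorem~\ref{thm:const}, the deterministic ratio for our family is at least a constant times the square of our randomized guarantee. Are the two optimal ratios polynomially related for every down-closed constraint, or can the randomized ratio be constant while the deterministic ratio tends to zero?

\appendix

\section{Many Identical Bins}

In this section, we transfer the gap of Theorem~\ref{thm:const} to $d$-SMKP with identical bins.

\begin{corollary}
Fix a prime $q\ge7$. For infinitely many $n$ and every $m\le n$, there are explicit costs and budgets for $d$-SMKP with $mn$ elements, $m$ identical bins and $d=n^{O(1)}$ resources, for which the following holds. A randomized polynomial-time algorithm achieves ratio $1/(3q+2)$ in expectation, while every deterministic algorithm with ratio greater than $2/(q^2-1)$ makes $n^{\Omega(\log n)}$ queries.
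\end{corollary}

\begin{proof}
Take $m$ disjoint copies of the instance from Theorem~\ref{thm:const}. A set fits in a bin if it lies within one copy and is feasible there. To express this, use the constraints of each copy, with cost zero outside that copy. For each pair of elements from different copies, add a constraint that allows at most one of the two.

The randomized algorithm fills the bins in turn, as in the identical case of \cite{SZZ23}. Let $\alpha=1/(3q+1)$, and let $T_j$ be the set packed in the first $j$ bins. For bin $j$, run Algorithm~\ref{alg:rand} on every copy with the profit function $f(\cdot\mid T_{j-1})$, and pack the new elements of the best result. By submodularity, some bin of $OPT$ has marginal value at least $(f(OPT)-f(T_{j-1}))/m$. Hence
\[ \E\big[f(OPT)-f(T_j)\big]\le\Big(1-\frac\alpha m\Big)\,\E\big[f(OPT)-f(T_{j-1})\big]. \]
After $m$ bins, the ratio is at least $1-e^{-\alpha}\ge\alpha/(1+\alpha)=1/(3q+2)$.

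Now suppose that a deterministic algorithm for the $m$ bins has ratio $\alpha'$ and makes $\tau$ queries. Given a profit function $f$ on one copy, run the algorithm on the sum of $m$ copies of $f$. The optimum of this sum is at least $m\,f(OPT)$. By subadditivity, the best bin of the output is worth at least $\alpha'f(OPT)$, and its content is feasible for the single-bin instance. This takes at most $m(\tau+1)$ queries to $f$. If $\alpha'>2/(q^2-1)$, then Theorem~\ref{thm:const} and $m\le n$ give $\tau=n^{\Omega(\log n)}$.
\end{proof}

\end{document}
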